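# Global asymptotic normality for qubit states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identically prepared qubits with known eigenvalues and unknown Bloch direction. Guţă and Kahn showed that, within an angle of order $1/\sqrt n$ of a fixed direction, the joint states are asymptotically equivalent to Gaussian states of one quantum oscillator. We ask how much of the Bloch sphere one oscillator can represent when its mean, squeezing and temperature may depend arbitrarily on the direction. The sphere with a cap of angular radius $h_n$ removed has such a representation if and only if $\sqrt n\,h_n/(\log n)^2\to\infty$. With two oscillators no cap needs to be removed.

We also show that a fixed covariance fails on every cap of fixed size, and that three oscillators suffice when the eigenvalues are unknown as well.

## I. Introduction

Large ensembles of spins are often treated as Gaussian states of a harmonic oscillator. Guţă and Kahn [1] gave this approximation an operational meaning: there are quantum channels which convert the spin states into the oscillator states and back, with vanishing error. The approximation is local, since the channels are built for a small neighborhood of a known direction.

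Their guiding picture is a big ball, whose radius represents the total spin, with a small blob of quantum uncertainty on its surface. The phase space of the oscillator is a tangent plane. In this paper we ask how much of the ball can be drawn on one phase plane.

Fix an eigenvalue $1/2<\mu\le1$, and let $\Sigma\subset\mathbb R^3$ be the sphere of radius $R=\sqrt{n(\mu-1/2)}$. On this scale the blob has size of order one. The qubit states are
$$
\rho_n^s=\Big[\tfrac12\big(\mathbf 1+(2\mu-1)\,s\cdot\vec\sigma/R\big)\Big]^{\otimes n},\qquad s\in\Sigma .
$$
The Le Cam distance between two families with the same parameter set is
$$
\Delta(\{\rho^s\},\{\gamma^s\})=\max\Big\{\inf_T\sup_s\|T(\rho^s)-\gamma^s\|_1,\ \inf_S\sup_s\|\rho^s-S(\gamma^s)\|_1\Big\},
$$
where $T$ and $S$ run over quantum channels.

**Theorem 1.1.** *There are Gaussian states $\gamma_n^s$ of two oscillators such that*
$$
\lim_{n\to\infty}\Delta\big(\{\rho_n^s:s\in\Sigma\},\{\gamma_n^s:s\in\Sigma\}\big)=0 .
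$$

For $0\le h\le\pi$, let $K_n(h)\subset\Sigma$ consist of the points making an angle at least $h$ with the south pole. Let $d_n(h)$ be the infimum of the Le Cam distance from $\{\rho_n^s:s\in K_n(h)\}$ to all families of Gaussian states of one oscillator indexed by $K_n(h)$.

**Theorem 1.2.** *For any sequence $h_n$,*
$$
\lim_{n\to\infty}d_n(h_n)=0\quad\Longleftrightarrow\quad\lim_{n\to\infty}\frac{\sqrt n\,h_n}{(\log n)^2}=\infty .
$$

We add three comments.

i) The channels use no knowledge of the direction within the parameter set. In particular, the smallest number of oscillators whose Gaussian states reproduce the whole sphere is exactly two.

ii) The domain in [1] is a cap of radius $O(n^{-1/2})$, enlarged in [2] to radius almost $n^{-1/4}$. In Theorem 1.2 the *excluded* part can have any area fraction much larger than $(\log n)^4/n$.

iii) The converse assumes no regularity of the Gaussian family, not even measurability in $s$. The threshold is the same for pure and mixed qubits.

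Section II describes the statistical background and Section III gives a heuristic picture. Section IV shows how local channels can be glued together. Theorem 1.1 is proved in Section V, and the two directions of Theorem 1.2 in Sections VI and VII. Section VIII contains two applications.

## II. Global asymptotic normality in statistics and its extension to quantum mechanics

In classical statistics a local Gaussian approximation can usually be made global. A preliminary estimator locates the parameter, and one then uses the approximation appropriate to that location. This gives Le Cam's Gaussian approximations with parameter dependent covariance [10]. A nonlinear change of the mean can often make the covariance constant, as in Nussbaum's theorem on density estimation [11].

Quantum local asymptotic normality has been extended to unknown eigenvalues [2], finite dimensional systems [3], pure states in infinite dimension [4], low rank states [5], and unitary models with degenerate spectra [6]. These Gaussian approximations hold on shrinking neighborhoods.

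They have been used to solve global problems such as conversion [6], compression [7] and cloning [8]. The closest of these to our question is [7], where the ensemble is stored as a classical location together with a small quantum memory. The stored state is not required to be Gaussian. A global equivalence of another kind, between a quantum time series and classical models, is proved in [9]. We know of no earlier result on the number of oscillators needed for a global Gaussian approximation, or on the size of the hole.

Gaussianity is the essential constraint. The Holstein–Primakoff map [12] embeds a whole spin representation into one oscillator, and Schwinger's construction embeds it into two, but the resulting states are in general not Gaussian.

## III. Flat maps of the big ball

This section is heuristic and is not used in the proofs.

The means of a Gaussian family define a map $f$ from the sphere to the phase plane. Squeezing can compensate for any distortion of the blob which preserves its area, so $f$ should preserve area. No such map exists on a closed surface, and a hole is needed.

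Moreover, $f$ should be almost affine on each blob: its nonlinearity $\|Df^{-1}\nabla^2f\|$ should be small. The Holstein–Primakoff map corresponds to Lambert's projection onto a disc. At distance $L\ll R$ from the south pole its nonlinearity is of order $R^2/L^3$, which calls for a hole of angle much larger than $n^{-1/6}$.

A square is a better target than a disc. Near a corner, the parallels become hyperbolas, along which one moves by squeezing. Going around a square of area $n$ takes total squeezing of order $\log n$, so on a parallel of length $L$ the squeezing rate is $(\log n)/L$. Across a band of width $L$ this produces nonlinearity
$$
L\Big(\frac{\log n}{L}\Big)^2=\frac{(\log n)^2}{L}.
$$
The converse theorem says that no other map does better.

With two oscillators, the total symplectic area of the image of the sphere is still zero. However, the compensating negative area can be placed in a very hot mode, where small displacements are invisible.

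## IV. From local to global equivalence

Constants $c,C>0$ do not depend on $n$ or $s$.

### A. Gaussian states and the local theorem

Let $\phi(m,V)$ be the Gaussian state of one oscillator, $[Q,P]=i$, with mean $m\in\mathbb R^2$ and covariance $V$, where $\det V\ge1/4$. Put
$$
\nu=\frac1{2(2\mu-1)},\qquad \phi^w=\phi(w,\nu\mathbf 1).
$$
For $s\in\Sigma$, let $e_s:\mathbb R^2\to\Sigma$ be positively oriented geodesic normal coordinates centered at $s$. The orientation is that of $(x,y)$ at the north pole.

**Theorem 4.1** (Guţă and Kahn [1]). *For each fixed $C$, the Le Cam distance between $\{\rho_n^{e_s(w)}:|w|\le C\}$ and $\{\phi^w:|w|\le C\}$ tends to zero.*

In their notation $w=\sqrt{2(2\mu-1)}\,(-u_y,u_x)$. By rotation invariance the distance does not depend on $s$.

We use some standard facts about Gaussian states [13]. Every affine map of the phase plane with determinant one is implemented by a unitary. Let $\gamma=\phi(m,V)$, $\gamma'=\phi(m',V')$ and $D=(m-m')^T(V+V')^{-1}(m-m')$. Then
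$$
\operatorname{Tr}\gamma\gamma'=\det(V+V')^{-1/2}e^{-D/2}\le e^{-D/2}.\tag{4.1}
$$
The fidelity $\mathsf F(\gamma,\gamma')=\|\sqrt\gamma\sqrt{\gamma'}\|_1$ satisfies
$$
\mathsf F(\gamma,\gamma')\le e^{-D/4},\qquad \mathsf F(\phi^w,\phi^{w'})=e^{-|w-w'|^2/8\nu}.\tag{4.2}
$$
The inequality follows by measuring the quadrature in the direction $(V+V')^{-1}(m-m')$.

Taking the square root of a thermal state shows that $\sqrt\gamma$ is a multiple of $\phi(m,\tilde V)$, where
$$
\tilde V=\Big(1+\sqrt{1-1/(4\det V)}\Big)V .
$$
Let $k_\gamma$ be the positive unit vector of $L^2(\mathbb R^2)$ proportional to $\exp(-\frac12(x-m)^T\tilde V^{-1}(x-m))$. Passing to Wigner functions, the affinity $\mathsf A(\gamma,\gamma')=\operatorname{Tr}\sqrt\gamma\sqrt{\gamma'}$ equals
$$
\langle k_\gamma,k_{\gamma'}\rangle=\frac{2(\det\tilde V\det\tilde V')^{1/4}}{\det(\tilde V+\tilde V')^{1/2}}\,e^{-\frac12(m-m')^T(\tilde V+\tilde V')^{-1}(m-m')}.\tag{4.3}
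$$
In particular $\phi(m,V)$ is continuous in trace norm, and
$$
\mathsf A(\phi^w,\phi^{w'})=e^{-|w-w'|^2/4\tilde\nu},\qquad\tilde\nu=\nu+\sqrt{\nu^2-1/4}<2\nu.\tag{4.4}
$$

Neither $\mathsf A$ nor $\mathsf F$ decreases under channels [14], and $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ by the Powers–Størmer inequality. Hence, for two families at Le Cam distance $\delta$, corresponding affinities and fidelities differ by at most $2\sqrt\delta$.

### B. Gluing the local channels

Consider sequences of families indexed by bounded sets $K_n\subset\mathbb R^3$.

A sequence is *localizable* if for every $\delta>0$ there is an $r$ with the following property: for all large $n$, some measurement has an outcome $\hat s$ with $\mathbb P_s(|\hat s-s|>r)\le\delta$ for all $s\in K_n$. The qubit families are localizable, by measuring each Pauli matrix on a third of the sample and applying Chebyshev's inequality.

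Two sequences are *locally equivalent* if, for every fixed $r$, the Le Cam distance between their restrictions to $K_n\cap B(s,r)$ tends to zero uniformly in $s\in K_n$.

**Lemma 4.2.** *If two sequences are localizable and locally equivalent, their Le Cam distance tends to zero.*

The proof uses random coarse graining, a device from universal quantum compression [16].

*Proof.* Fix $\delta$, and take the corresponding $r$ and measurement $M$ for the first family $\{\rho^s\}$. Choose an integer $k\ge3/\delta$. Consider the $k$ grids of cubes of side $3rk$ obtained by shifting one grid by $3rl(1,1,1)$, $l=1,\dots,k$. A ball of radius $r$ meets the walls of at most three of them.

For large $n$, each cube $X$ has a channel $T_X$ which converts the first family into the second with error at most $\delta$ on $X\cap K_n$. Define
$$
T(\rho)=\frac1k\sum_{l=1}^k\ \sum_{X\in\text{grid }l}T_X\Big(\sqrt{M(X)}\,\rho\,\sqrt{M(X)}\Big).
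$$
If $B(s,r)\subset X$, then $\operatorname{Tr}\rho^sM(X)\ge1-\delta$. The gentle measurement lemma [15] then gives
$$
\|\sqrt{M(X)}\rho^s\sqrt{M(X)}-\rho^s\|_1\le2\sqrt\delta .
$$
The other cubes of that grid contribute total trace at most $\delta$. The three exceptional grids contribute error at most $2\delta$. Thus $T$ has error at most $2\sqrt\delta+4\delta$. The reverse channel is constructed in the same way. ∎

## V. Construction of the two-oscillator family

We use complex amplitudes $\alpha=(Q+iP)/\sqrt2$. Let $\Gamma(\alpha,N)$ be the mixture of coherent states whose amplitude is a circular complex Gaussian vector with mean $\alpha$ and covariance matrix $N$. Heterodyne detection of this state gives a complex Gaussian vector with mean $\alpha$ and covariance $N+\mathbf 1$. For one mode, $\phi^w=\Gamma((w_1+iw_2)/\sqrt2,\nu-\frac12)$.

Let $z=e^{i\varphi}\tan(\theta/2)$ be the stereographic coordinate, with $\theta$ measured from the north pole. The line element of $\Sigma$ is $2R|dz|/(1+t)$, where $t=|z|^2$. Set
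$$
g=\frac{\sqrt{1+t^2}}{1+t}\cdot\frac{1+it}{1-it},\qquad
\beta=\Big(\frac{z(1+g)}2,\frac{1-g}{2z}\Big),\qquad
\ell=\frac{(1,\bar z^2)}{\sqrt{1+t^2}} .
$$
The map $\beta$ is a variant of Whitney's immersed sphere. Let $\Pi_s$ be the projection of $\mathbb C^2$ onto $\ell$, and put
$$
\alpha_s=\sqrt2R\,\beta,\qquad N_s=R^{(2-\cos\theta)/4}.
$$
Our family is
$$
\gamma_n^s=\Gamma\Big(\alpha_s,\ (\nu-\tfrac12)\Pi_s+N_s(\mathbf 1-\Pi_s)\Big).\tag{5.1}
$$

**Lemma 5.1.** *The maps $\beta$ and $\Pi$ are smooth on the sphere, and $\sqrt2\langle\ell,d\alpha_s\rangle$ is an orientation preserving isometry from the tangent plane of $\Sigma$ to $\mathbb C$. The only double point of $\beta$ is the common image $0$ of the poles, where the two sheets are transverse.*

*Proof.* Put $\kappa=\frac12-i$ and $z'=1/z$. We have $g=1-2\kappa t+O(t^2)$ and $g(1/t)=-\overline{g(t)}$. This gives smoothness at the poles, with the respective expansions
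$$
\beta=(z,\kappa\bar z)+O(|z|^3),\qquad \beta=(\bar\kappa\bar z',z')+O(|z'|^3).\tag{5.2}
$$
The two tangent planes meet only at zero, because $\kappa^2\ne1$. Near the south pole, $\Pi$ projects onto $(\bar z'^2,1)$, so it is smooth too.

Differentiation gives $d\beta_1+z^2d\beta_2=g\,dz$. This proves the isometry statement, which extends to the south pole by continuity.

Finally, $4\beta_1\beta_2=1-g^2$ and $\arg g^2=4\arctan t$. Away from the poles, $\beta$ is therefore nonzero and determines $t$, and then $\beta_1$ determines $z$. ∎

*Proof of Theorem 1.1.* We check the hypotheses of Lemma 4.2.

*Local equivalence.* Let $s'=e_s(w)$ with $w$ bounded. We make two replacements in the covariance of $\gamma_n^{s'}$.

First, replacing $N_{s'}$ by $N_s$ costs $o(1)$ in trace norm. Indeed, their ratio tends to one, so the Gaussian mixing measures approach each other in total variation.

Second, replacing $\Pi_{s'}$ by $\Pi_s$ conjugates the centered state by a rotation of the modes. Its generator commutes with the total number operator $\mathcal N$ and is bounded by $C\mathcal N/R$. The cost is at most
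$$
CR^{-1}\langle\mathcal N^2\rangle^{1/2}=O(N_s/R)=O(R^{-1/4}).
$$

Now displace by $-\alpha_s$ and use the modes $\ell,\ell^\perp$ at $s$. These operations do not depend on $w$, and the resulting state is a product. By Lemma 5.1, with a suitable phase for $\ell$, its first factor is $\phi^w+o(1)$. Its second factor has bounded mean and occupation $N_s\ge R^{1/4}$, so it is $\Gamma(0,N_s)+o(1)$, again by comparing mixing measures. This factor can be discarded or prepared without knowing $w$. All estimates are uniform in $s$, and Theorem 4.1 gives local equivalence.

*Localization.* Let $Y$ be the heterodyne outcome, and put
$$
E_s=\{y:\ |\Pi_s(y-\alpha_s)|\le M,\quad |y-\alpha_s|\le M\sqrt{N_s}\}.
$$
Choose the constant $M$ so that $\mathbb P_s(Y\notin E_s)\le\delta/2$. Let $\hat s$ be a northernmost point with $Y\in E_{\hat s}$, breaking ties lexicographically. If there is no such point, choose $\hat s$ arbitrarily.

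Suppose $Y\in E_s$. By Lemma 5.1 there is $c_0>0$ such that $|\Pi_s(\alpha_{s'}-\alpha_s)|\ge|s'-s|/2$ whenever $|s'-s|\le c_0R$. If $\hat s$ is in this range, then
$$
\tfrac12|\hat s-s|\le2M+\|\Pi_s-\Pi_{\hat s}\|\,|Y-\alpha_{\hat s}|\le2M+CMR^{-5/8}|\hat s-s| .
$$
Thus $|\hat s-s|\le5M$ for large $n$.

Otherwise, since $|\beta(\hat s)-\beta(s)|=O(R^{-5/8})$, the two points lie near opposite poles. By our choice, $\hat s$ is the northern one, and transversality gives $|z(\hat s)|=O(R^{-5/8})$.

Put $\Lambda(y)=y_2-\kappa\bar y_1$. By (5.2), $\Lambda(\alpha_{\hat s})=o(1)$. Also $N_{\hat s}\le R^{1/3}$, so $|\Lambda(Y)|\le CR^{1/6}$. For $s$ near the south pole, however, the hot direction is close to $(1,0)$ and $N_s\ge R^{2/3}$. The density of $\Lambda(Y)$ on $\mathbb C$ is then at most $CR^{-2/3}$. This second case therefore has probability $O(R^{-1/3})$. ∎

## VI. Construction of the one-oscillator family

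Assume that
$$
\varepsilon_n:=\frac{(\log n)^2}{\sqrt n\,h_n}\to0 .
$$
We obtain an area preserving map onto a square from the Box–Muller representation of a normal vector. Let $\Phi$ be the standard normal distribution function. For $x\in(0,1)^2$ define
$$
\zeta=(\Phi^{-1}(x_1),\Phi^{-1}(x_2)),\qquad q=e^{-|\zeta|^2/2},
$$
$$
F(x)=Z(\zeta)=\Big(2\sqrt{q(1-q)}\,\frac{\zeta}{|\zeta|},\ 2q-1\Big).
$$
Then $F$ is an orientation preserving diffeomorphism onto the unit sphere minus the south pole. We have $q=\sin^2(\vartheta/2)$, where $\vartheta$ is the angle from that pole. If $x$ is uniform, then $q$ and $\arg\zeta$ are independent and uniform. Hence $F$ has constant Jacobian $4\pi$.

Put $f(s)=2\sqrt\pi R\,F^{-1}(s/R)$ and $A_s=D(f\circ e_s)(0)$, so that $\det A_s=1$. In this section our family is
$$
\gamma_n^s=\phi\big(f(s),\ \nu A_sA_s^T\big).\tag{6.1}
$$

**Lemma 6.1.** *For large $n$ and all $s\in K_n(h_n)$, the map*
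$$
\Psi_s(w)=f^{-1}(f(s)+A_sw)\in\mathbb R^3
$$
*is defined for $|w|\le\log n$ and satisfies $\|D^2\Psi_s\|\le C\varepsilon_n$ there.*

*Proof.* Write $b=1+|\zeta|$. The function $\sqrt{1-q}\,\zeta/|\zeta|$ is smooth with bounded derivatives, so
$$
\|D^jZ\|\le Cb^j\sqrt q,\qquad j=1,2.
$$
The Jacobian of $Z$ is $2q$, so the smallest singular value of $DZ$ is at least $c\sqrt q/b$.

Let $x=F^{-1}(s/R)$ and write $\Psi_s(w)=RF(x+Tw)$ with $T$ linear. At $x$ we have $\sqrt q\ge h_n/\pi$ and $b^2\le C\log n$. Since $D\Psi_s(0)$ is an isometry,
$$
\|D\zeta(x)T\|\le\sigma:=\frac{Cb}{R\sqrt q},\qquad b\sigma\log n\le C\varepsilon_n .
$$

Follow the segment from $x$ to $x+Tw$. As long as $\zeta$ has moved by at most $1/b$, the quantities $q$, $1+|\zeta|$ and the diagonal entries $\sqrt{2\pi}e^{\zeta_i^2/2}$ of $D\zeta$ change by bounded factors. The total movement is therefore at most $C\sigma\log n\le C\varepsilon_n/b<1/b$. So this condition persists to the end of the segment, which stays inside the square.

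Finally, $(\Phi^{-1})''=\Phi^{-1}\cdot((\Phi^{-1})')^2$. The chain rule gives
$$
\|D^2\Psi_s\|\le CRb^2\sqrt q\,\sigma^2\le\frac{Cb^4}{R\sqrt q}\le C\varepsilon_n .\qquad∎
$$

*Proof of sufficiency in Theorem 1.2.* We again apply Lemma 4.2.

*Local equivalence.* The unitary implementing $x\mapsto A_s^{-1}(x-f(s))$ transforms $\gamma_n^{\Psi_s(w)}$ into
$$
\phi\big(w,\ \nu\,(D\Psi_s(w)^TD\Psi_s(w))^{-1}\big).
$$
By Lemma 6.1, $e_s^{-1}\circ\Psi_s$ tends to the identity in $C^1$ on bounded sets. The same unitary therefore transforms $\gamma_n^{e_s(w)}$ into $\phi^w+o(1)$, uniformly in $s$ and in bounded $w$. Theorem 4.1 gives local equivalence.

*Localization.* The squeezing is too strong for heterodyne detection, so we use a square root measurement [17]. By (4.1),
$$
\operatorname{Tr}\gamma_n^s\gamma_n^{s'}\le e^{-t^2/2\nu},\qquad
t^2=\min\{|w|^2+|w'|^2:\ f(s)+A_sw=f(s')+A_{s'}w'\}.
$$
If $t\le\log n$, the minimizers satisfy $\Psi_s(w)=\Psi_{s'}(w')$. Lemma 6.1 then gives $|s-s'|\le C(1+t^2)$. In all cases,
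$$
\operatorname{Tr}\gamma_n^s\gamma_n^{s'}\le Ce^{-c|s-s'|}+e^{-c(\log n)^2}.\tag{6.2}
$$

Fix $\delta>0$. By the local approximation, there is $\tau>0$ such that $\|\gamma_n^s-\gamma_n^{s'}\|_1\le\delta$ whenever $|s-s'|\le\tau$ and $n$ is large. Choose a maximal $\tau$-separated set $\{s_i\}$ in $K_n(h_n)$. It has $O(n)$ points, and $O((1+r)^2)$ points in any ball of radius $r$.

All the states (6.1) have the same spectrum. We can therefore choose finite rank spectral projections $P_i$ of $\gamma_n^{s_i}$ with $\operatorname{Tr}\gamma_n^{s_i}P_i\ge1-\delta$ and $P_i\le C\gamma_n^{s_i}$. Since $\|P_iP_j\|^2\le\operatorname{Tr}P_iP_j$, (6.2) yields
$$
\sup_i\sum_j|s_i-s_j|\,\|P_iP_j\|\le C_\delta .\tag{6.3}
$$

Define $X:\bigoplus_j\operatorname{Ran}P_j\to L^2(\mathbb R)$ by $X(v_j)_j=\sum_jv_j$. Let $G=X^*X$, whose blocks are $P_iP_j$, and let $X=W\sqrt G$ be the polar decomposition. If $E_j$ projects onto the $j$th summand, the operators $WE_jW^*$ and $\mathbf 1-WW^*$ form a measurement. A unit vector $v\in\operatorname{Ran}P_i$, regarded as an element of the $i$th summand, gives outcome $j$ with probability $\|E_j\sqrt Gv\|^2$.

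Fix $i$ and $r$, and set
$$
U=\sum_j\exp\big(\mathrm i\pi\min\{|s_j-s_i|/r,1\}\big)E_j .
$$
By (6.3) and Schur's test, $\|UGU^*-G\|\le\pi C_\delta/r$. Now $Uv=v$, and $U=-1$ on the summands farther than $r$ from $s_i$. Using the operator inequality $\|\sqrt A-\sqrt B\|^2\le\|A-B\|$, we get
$$
4\sum_{j:\,|s_j-s_i|>r}\|E_j\sqrt Gv\|^2\le\|U\sqrt GU^*-\sqrt G\|^2\le\frac{\pi C_\delta}r .
$$
For any $s\in K_n(h_n)$, the outcome $s_j$ is thus within $r+\tau$ of $s$, except with probability at most $2\delta+\pi C_\delta/4r$. Taking $r$ large proves localizability. ∎

## VII. The hole cannot be smaller

In this section $r$ denotes the geodesic distance from the south pole on $\Sigma$.

Suppose that $d_n(h_n)\to0$ but $\sqrt n\,h_n/(\log n)^2\not\to\infty$. Restricting the parameter set does not increase $\Delta$. Along a subsequence, we therefore have Gaussian families of one oscillator which are asymptotically equivalent to the qubits on
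$$
\{r\ge L\},\qquad L=\lambda(\log n)^2,
$$
for a fixed $\lambda>0$. We work along this subsequence and derive a contradiction.

### A. From Gaussian states to a flat map

**Proposition 7.1.** *There are a constant $0<c\le1$ and smooth maps $f_n:\{r>2L\}\to\mathbb R^2$ such that, for large $n$,*
$$
c\le|\det Df_n|\le1/c,\qquad \epsilon_n:=\sup\|Df_n^{-1}\nabla^2f_n\|\to0.\tag{7.1}
$$

The proof rests on a rigidity lemma.

**Lemma 7.2.** *Let $k_t$, $t\in\mathbb R$, be normalized positive Gaussian functions on $\mathbb R^2$ with $\langle k_t,k_{t'}\rangle=e^{-a(t-t')^2}$, where $a>0$. Then their matrices $\tilde V$ do not depend on $t$.*

*Proof.* The vectors $e^{at^2}k_t$ have the same inner products as the sequences $((\sqrt{2a}\,t)^j/\sqrt{j!})_{j\ge0}$, whose span is dense in $\ell^2$. Hence $t\mapsto e^{at^2}k_t$ extends to an entire map $K:\mathbb C\to L^2(\mathbb R^2)$. The function
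$$
B(t,\xi)=\int K(t)(x)\,e^{-|x|^2/2+\xi\cdot x}\,dx
$$
is entire on $\mathbb C\times\mathbb C^2$, and $|B(t,\xi)|\le\sqrt\pi\,\|K(t)\|e^{|\xi|^2/2}$.

For real $t$, $\log B$ is a quadratic polynomial in $\xi$ with Hessian $H(t)=(\mathbf 1+\tilde V_t^{-1})^{-1}$. The entire functions $B^3\partial_\xi^3\log B$ vanish for real $t$, hence identically. So $B(t,\cdot)$ is the exponential of a quadratic polynomial for every $t$ outside the discrete zero set of $B(\cdot,0)$, and its Hessian $H(t)$ is holomorphic there.

The growth bound forces $|\xi^TH(t)\xi|\le|\xi|^2$ for all $\xi\in\mathbb C^2$. Thus $H$ is bounded. Its singularities are removable, and it is constant by Liouville's theorem. ∎

*Proof of Proposition 7.1.* Take any sequence $s_n$ with $r(s_n)>2L$. Let $m_n(w)$ and $V_n(w)$ be the parameters of the Gaussian state at $e_{s_n}(w)$. In the associated functions $k_{n,w}$ make the change of variable
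$$
x\mapsto\tilde V_n(0)^{-1/2}(x-m_n(0)),
$$
and renormalize. This preserves inner products and makes $k_{n,0}$ the standard Gaussian. By Theorem 4.1 and (4.4),
$$
\langle k_{n,w},k_{n,w'}\rangle\to e^{-|w-w'|^2/4\tilde\nu}
$$
locally uniformly.

By (4.3), the transformed parameters stay in a compact set for bounded $w$. The displayed convergence also gives asymptotic equicontinuity in $w$. Hence every subsequence has a further subsequence on which the parameters converge locally uniformly.

Apply Lemma 7.2 along lines through the origin: all the limiting matrices are $\mathbf 1$. By (4.3), the limiting means are then $Ow/\sqrt{\tilde\nu}$ for an orthogonal matrix $O$. Consequently,
$$
B_n(m_n(w))\to w,\qquad B_n(x)=\sqrt{\tilde\nu}\,O^{-1}\tilde V_n(0)^{-1/2}(x-m_n(0)).\tag{7.2}
$$

We next bound the temperature. If $\det V_n(0)\to\infty$ on such a subsequence, then $V_n=(\frac12+o(1))\tilde V_n$ both at $0$ and at any fixed $w\neq0$. Convergence of fidelities and (4.2) would give
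$$
e^{-|w|^2/8\nu}\le e^{-|w|^2/4\tilde\nu},
$$
contrary to $\tilde\nu<2\nu$. Since $s_n$ was arbitrary, $\det V$ is uniformly bounded on $\{r>2L\}$ for large $n$. It is also at least $1/4$. So $|\det B_n|$ lies between two positive constants independent of the sequence $s_n$.

It remains to smooth the means. Partition $\{r\ge L\}$ into finitely many Borel sets of diameter at most $1/n$, and replace the mean on each set by its value at one point. Average this step function over unit geodesic discs with a fixed smooth radial weight. Call the result $f_n$.

In normal coordinates the averaging kernel converges, with all derivatives, to a radial Euclidean kernel, which preserves affine functions. By (7.2), $B_n\circ f_n\circ e_{s_n}$ therefore tends to the identity in $C^2$ near zero. The tensor $Df_n^{-1}\nabla^2f_n$ is unchanged by invertible affine maps of the target. This proves (7.1) at $s_n$, and uniformity follows because the sequence and subsequence were arbitrary. ∎

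### B. Lifting convex hulls

For a function $u$ on the plane, put
$$
\mathcal A[u]=D^2u(\nabla^\perp u,\nabla^\perp u)=u_y^2u_{xx}-2u_xu_yu_{xy}+u_x^2u_{yy}.
$$
This is the operator of affine curvature motion [18]. It is invariant under area preserving affine maps.

**Lemma 7.3.** *Let a plane path have a convex hull $H$ of area at most $a$. Suppose $u$ is $C^2$ near $H$ and $|\mathcal A[u]|\le\eta$, with $\eta>0$. Then the maximum of $u$ on $H$ exceeds its maximum on the path by at most $5\eta^{1/3}a^{2/3}$.*

*Proof.* Take a point of $H$ off the path as the origin. The directions from the origin to the path form a compact connected set. It contains two opposite directions, since otherwise the origin would lie outside $H$.

We can therefore choose a subpath $P$ joining two opposite rays and meeting their line only at its endpoints. Choose coordinates in which this line is $y=0$ and $P\subset\{y\ge0\}$. After a shear and an area preserving scaling, a highest point of $P$ is $(0,\sigma)$ and $\max_P|x|=\sigma$. Then $H$ contains a triangle of area $\sigma^2/2$, so $\sigma^2\le2a$.

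Let $U$ be the component of $\{y\ge0\}\setminus P$ containing the origin. The path separates the origin from infinity in this half plane, so $U\subset\operatorname{conv}P$. Define
$$
\psi(x,y)=3\eta^{1/3}\sigma^2\Big(\frac y{2\sigma^2-x^2}\Big)^{2/3}.
$$
For $|x|\le\sigma$ and $0<y\le\sigma$, direct calculation gives
$$
\mathcal A[\psi]=\frac{16\eta\sigma^6}{(2\sigma^2-x^2)^3}\ge2\eta,\qquad
\psi\le3\eta^{1/3}\sigma^{4/3}\le5\eta^{1/3}a^{2/3}.
$$

Consider the maximum of $u+\psi$ on $\overline U$. It cannot lie in $U\cap\{y=0\}$, because $\psi$ has infinite upward slope there. At an interior maximum we would have $\nabla u=-\nabla\psi$ and $D^2u\le-D^2\psi$, so $\mathcal A[u]\le-2\eta$, which is impossible. The maximum therefore lies on $P$. Since $\psi(0)=0$, the claim follows. ∎

Write $f=f_n$, and let $\iota$ be a local inverse of $f$ with values in $\{2L<r<8L\}$. For $u=r\circ\iota$, the tangent vector $v=D\iota(\nabla^\perp u)$ has length $1/|\det Df|$, and
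$$
\mathcal A[u]=\nabla^2r(v,v)-dr\big(Df^{-1}\nabla^2f(v,v)\big).
$$
In this annulus $\|\nabla^2r\|=R^{-1}\cot(r/R)\le1/L$. Hence
$$
|\mathcal A[u]|\le\eta:=(\epsilon_n+1/L)/c^2\to0.\tag{7.3}
$$
Define
$$
a=(L/5)^{3/2}\eta^{-1/2},\qquad\text{so that}\quad 5\eta^{1/3}a^{2/3}=L,\quad a\le L^2.
$$

The next lemma uses a continuation argument similar in spirit to Carrière's for flat affine manifolds [19]. It does not require $f$ to be injective.

**Lemma 7.4.** *Let $p$ be a path in $\{|r-5L|\le L\}$ such that the convex hull $H$ of $f\circ p$ has area at most $a$. Then $f$ has a smooth right inverse near $H$ which maps $H$ into $\{|r-5L|\le2L\}$.*

*Proof.* Let $H_t$ be the convex hull of $f(p([0,t]))$. Call $t$ good if there is a continuous right inverse $\iota$ on $H_t$ with $|r\circ\iota-5L|\le2L$ and $\iota\circ f\circ p=p$ on $[0,t]$. Zero is good.

By compactness, there is $\delta>0$ such that at every point $s$ of $\{|r-5L|\le2L\}$ the local inverse is defined on the disc of radius $\delta$ about $f(s)$ and takes values in $\{2L<r<8L\}$.

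Let $t$ be good, and take these local inverses at the points of $\iota(H_t)$. Each agrees with $\iota$ on the intersection of its disc with $H_t$, since this intersection is connected. Two overlapping discs both contain the midpoint of their centers, which lies in $H_t$. Their inverses therefore agree on the overlap. Thus $\iota$ extends smoothly to the $\delta$-neighborhood of $H_t$.

By uniform continuity of $f\circ p$, this neighborhood contains $H_{t'}$ for $t'\le t+\tau$, where $\tau>0$ does not depend on $t$. Uniqueness of path lifting gives $\iota\circ f\circ p=p$ on $[0,t']$. By (7.3), Lemma 7.3 applies to $\pm r\circ\iota$ and shows that $t'$ is good. Finitely many steps finish the proof. ∎

### C. Counting area

We now find of order $\log n$ disjoint sets, each of area comparable to $a$, close to the hole. For convex bodies, an analogous logarithmic count appears in the work of Bárány and Larman [20].

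Fix $p_0$ on the circle $r=5L$. After an area preserving affine change of the target, $f(p_0)=0$ and $Df(p_0)$ is an isometry multiplied by a factor at least $\sqrt c$. Integrating (7.1) along a geodesic gives, for $s$ on this circle, unit tangent vectors $v$ and large $n$,
$$
|f(\exp_sv)-f(s)-Df(s)v|\le(e^{\epsilon_n}-1)\|Df(s)\|\le\tfrac12\|Df(s)\|.\tag{7.4}
$$

Let $d$ be the maximum of $|f|$ on the annulus $\{|r-5L|\le L\}$. By (7.4), $\|Df\|\le4d$ on the circle $r=5L$. The Jacobian has constant sign, so Stokes' theorem gives
$$
2\pi cR^2\le\Big|\int_{r\ge5L}\det Df\Big|\le\frac12\oint_{r=5L}|f|\,|df|\le20\pi Ld^2 .
$$
Thus $d\ge n^{1/3}$ for large $n$.

Choose a path in the annulus from $p_0$ to a point where $|f|=d$. For each integer $k$ with $n^{1/6}\le4^k\le n^{1/3}$, let $p_k$ be its first point with $|f(p_k)|=4^k$.

Travel from $p_k$ back to $p_0$. Then continue along a unit geodesic whose initial velocity is mapped perpendicularly to $f(p_k)$. The image of this path lies in the disc $|x|\le4^k$. By (7.4), its convex hull has area at least $\sqrt c\,4^k/4>a$.

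Stop the path when the hull has area exactly $a$, and shrink that hull by the factor $1/4$ towards $f(p_k)$. We obtain a subset of the hull of area $a/16$, contained in
$$
\{4^k/2\le|x|\le4^k\}.
$$
By Lemma 7.4 it lifts to a subset of $\{r\le7L\}$ of area at least $ca/16$.

The lifts for different $k$ are disjoint, because their images are. There are at least $(\log n)/10$ of them, and $\{r\le7L\}$ has area at most $49\pi L^2$. Therefore
$$
\frac{c}{160}\,(L/5)^{3/2}\eta^{-1/2}\log n\le49\pi L^2 .
$$
This says that $\eta\ge c'(\log n)^2/L=c'/\lambda$, contradicting (7.3). The proof of Theorem 1.2 is complete. ∎

## VIII. Applications

### A. The covariance must vary

The limit family of [1] has fixed covariance. No reparametrization of its displacement extends it to a cap of fixed size.

**Corollary 8.1.** *Fix $0\le h<\pi$. The qubit families on $K_n(h)$ are not asymptotically equivalent to any one-oscillator families $\phi(m_n(s),V_n)$ with $V_n$ independent of $s$.*

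*Proof.* Suppose they are. After a unitary we may take $V_n$ scalar. The proof of Proposition 7.1 applies on any strictly smaller cap about the north pole, of angular radius $\theta>0$.

For each $n$, the linear parts of the maps $B_n$ in (7.2) are now a common multiple of orthogonal matrices. After rescaling, both singular values of $Df_n$ therefore tend to one uniformly on the smaller cap.

The signed area enclosed by a closed plane curve is at most its squared length divided by $4\pi$. Apply this to the image of the boundary of the cap, and use Stokes' theorem. In the limit we get $2\pi(1-\cos\theta)\le\pi\sin^2\theta$, which is false. ∎

### B. Unknown eigenvalues

The big ball picture can itself be turned into a Gaussian model. Write the Bloch vector as $\varrho\,\mathbf e_3$, complete $\mathbf e_3$ to a right-handed orthonormal frame, and use the parameter $s=\sqrt{n\varrho}\,\mathbf e_3$. Put
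$$
N=n^{1/4},\qquad v=\frac{1-\varrho^2}{4\varrho},\qquad \ell_\pm=\frac{\mathbf e_1\pm i\mathbf e_2}{\sqrt2}.
$$
Consider the Gaussian state of a three-dimensional oscillator with $\langle\vec Q\rangle=s$ and $\langle\vec P\rangle=0$, in which the modes $\ell_-,\ell_+,\mathbf e_3$ are independent with covariances
$$
\frac1{2\varrho}\mathbf 1,\qquad N\mathbf 1,\qquad\operatorname{diag}(v,N).
$$
This family does not depend on the choice of frame, and it is covariant under rotations.

**Theorem 8.2.** *Let $\varrho$ range over a compact interval in $(0,1)$, and let the direction be arbitrary. The Le Cam distance between the $n$-qubit family and this three-oscillator family tends to zero.*

*Proof.* Write nearby parameters as $s+d$, with $d=(d_1,d_2,d_3)$ bounded in the frame at $s$. In these coordinates, Theorem 3.1 of [2] states that the local qubit family is asymptotically equivalent to the state $\phi^{(d_1,d_2)/\sqrt2}$, with $2\mu-1=\varrho$, together with an independent classical normal variable of mean $d_3$ and variance $v$. The convergence is uniform over our range of $\varrho$.

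The state $\phi((d_3,0),\operatorname{diag}(v,N))$ is the mixture of the states $\phi((x,0),\operatorname{diag}(1/4N,N))$, where $x$ is normal with mean $d_3$ and variance $v-1/4N$. Thus it is continuous in $v$, uniformly in large $N$. It is also asymptotically equivalent to the classical variable: measure $Q$ in one direction, and prepare these states in the other.

As in Section V, freezing the frame costs $O(N/\sqrt n)$, and removing the bounded displacement of the hot mode $\ell_+$ costs $O(N^{-1/2})$. The mode $\ell_-$ has amplitude $(d_1+id_2)/2$, so its state is $\phi^{(d_1,d_2)/\sqrt2}+o(1)$. This proves local equivalence.

The qubits are localizable as before. For the oscillators, let $Y\in\mathbb C^3$ be the heterodyne outcome and put $y=Y-s/\sqrt2$. For a large constant $M$, the inequalities
$$
|\langle\ell_-,y\rangle|\le M,\qquad|\operatorname{Re}\langle\mathbf e_3,y\rangle|\le M,\qquad|y|\le M\sqrt N
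$$
hold with probability at least $1-\delta$. Choose, measurably, any parameter $\hat s$ satisfying its own version of these inequalities.

The first two functionals together control all three components of a real displacement. The corresponding projections at $s$ and $\hat s$ differ by $O(|\hat s-s|/\sqrt n)$. Hence
$$
|\hat s-s|\le CM+CM\sqrt{N/n}\,|\hat s-s| ,
$$
so $|\hat s-s|\le2CM$ for large $n$. Lemma 4.2 completes the proof. ∎

We do not know whether two oscillators suffice when the eigenvalues are unknown.
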